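\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\CG}{\texttt{CG}}
\newcommand{\CP}{\texttt{CP}}
\newcommand{\ETC}{\texttt{ETC}}

\title{Stochastic bandits with vector losses:\\ A short proof of the $T^{2/3}$ minimax regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When each arm of a bandit produces several losses, a natural aim is to keep the largest coordinate-wise regret small. Shang, Shao and Qian (2020) proved that the minimax excess of this quantity over the best mixture of arms is of order $T^{2/3}$, up to a logarithmic factor. We give a shorter and more elementary proof of both halves of their theorem. The lower bound uses three arms, one counter and one event. It needs no information-theoretic inequality, and it raises the constant from $1/2304$ to $1/27$. The upper bound follows from one perturbation inequality. This inequality covers their game algorithm, and also an explore-then-commit rule whose regret has no $\log T$ factor.
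\end{abstract}

\section{Introduction}

In a multi-armed bandit, a learner repeatedly picks an arm and sees a noisy loss for that arm only. Often the loss has several coordinates, for instance one for each group of people affected by the decision. \citet{shang} proposed to compare each coordinate with the best arm for that coordinate, and to minimize the largest of the resulting cumulative \emph{relative losses}. Their main result is that the minimax regret for this goal is of order $T^{2/3}$, up to a logarithmic factor, whereas it is of order $\sqrt T$ for scalar losses.

Table~\ref{tab} shows where the exponent comes from. If $\theta=0$, the learner should always play arm~3, and each pull of another arm costs a constant. If $\theta=\epsilon$, it should spend about $\epsilon T$ rounds away from arm~3. Telling the two cases apart takes about $1/\epsilon^2$ pulls of arm~1. The two quantities balance at $\epsilon=T^{-1/3}$, and our lower bound makes this argument precise.

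\begin{table}[ht]
\centering
\caption{The hard instance, for $0\le\theta\le 1/3$.}\label{tab}
\medskip
\begin{tabular}{c|c|c}
\toprule
arms & expected losses & relative losses\\
\midrule
arm 1 & $(\theta,\ 1)$ & $(0,\ 1)$\\
arm 2 & $(1,\ 0)$ & $(1-\theta,\ 0)$\\
arm 3 & $(1/3,\ 1/3)$ & $(1/3-\theta,\ 1/3)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
The only earlier proof of the theorem that we know is that of \citet{shang}. We keep two of their ideas: perturbing the arm that attains a coordinate-wise minimum, and forcing exploration to estimate these minima. Table~\ref{tab} is a modification of their introductory example, which they do not use in their lower bound.

The tools are classical. The lower bound is an instance of the two-point method \citep{lecam}, and changing measure on the event that an arm is rarely pulled goes back to \citet{lai}. Costly information also produces the rate $T^{2/3}$ in partial monitoring \citep{cbls,antos}. \citet{agrawal} and \citet{busa} study vector-valued bandits against the best mixture, but with a known objective function, while the objective here involves the unknown minima. \citet{manupriya} analyze an explore-first rule for a related fairness problem.

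\paragraph{Contributions.}
We simplify the two bounds as follows.
\begin{itemize}
\item The original lower bound uses four arms, two of them nearly tied, and a symmetry reduction. It identifies the optimal weight, applies a divergence inequality for adaptive sampling \citep{gms} and Pinsker's inequality, and ends with a case analysis. We need none of these steps. In our instance, the number of pulls outside arm~3 controls both the regret and the data available to the learner. This reduces the problem to testing a Gaussian mean from a sample of fixed size.
\item The original analysis of the game algorithm \CG\ uses a confidence event for each round, optimism, and two imported lemmas on tracking and on sums of confidence widths. We replace these by a deterministic inequality and a bound on the largest estimation error. The same inequality shows that solving one linear program after exploration already gives the optimal rate in $T$.
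\end{itemize}

\paragraph{Outline.}
Section~\ref{sec:form} gives the model and the statement to be proved. Section~\ref{sec:regret} contains the whole proof, and Section~\ref{sec:disc} concludes. The appendix, which the proof does not need, extends the lower bound to capture the dependence on the number of arms.

\section{Problem formulation}\label{sec:form}

A model $\nu$ has $K$ arms. Arm $k$ yields i.i.d.\ vectors in $\R^d$, independently of the other arms. The $i$-th coordinate $Y$ of such a vector has mean $\ell_k^{(i)}\in[0,1]$ and is $\sigma$-sub-Gaussian for a known $\sigma>0$, that is, $\E e^{\lambda(Y-\E Y)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. In each of $T$ rounds, a possibly randomized algorithm pulls an arm and observes its next vector. We regard all these vectors as drawn in advance.

\subsection{Some notations}

Let $\Sigma_K$ be the probability simplex in $\R^K$, and let $\max(u)$ be the largest entry of a vector $u$. The matrix $G\in[0,1]^{d\times K}$ of relative losses is
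\[
G_{ik}=\ell_k^{(i)}-\min_{j}\ell_j^{(i)}.
\]
Let $N_k$ be the number of pulls of arm $k$ in the $T$ rounds, and let $\bN=(N_1,\dots,N_K)$. The vector of cumulative relative losses is $G\bN$. It is nonnegative, so its $\ell^\infty$-norm is $\max(G\bN)$.

\subsection{Regret minimization}

\begin{definition}[optimal weight and regret; \citealp{shang}]
An optimal weight $\omega^\star$ is a minimizer of $\max(G\omega)$ over $\omega\in\Sigma_K$, and $v$ denotes the minimum. The regret is
\[
R=\max(G\bN)-Tv.
\]
\end{definition}

Since $\bN/T\in\Sigma_K$, we have $R\ge0$ on every run.

The result of \citet{shang} has two parts. Their Theorem~4 states that $\inf\sup_\nu\E R\ge T^{2/3}/2304$ for $T>27$, where the infimum is over all algorithms. It is proved with $K=4$, $d=2$ and Gaussian losses of variance one. Their Theorem~7 states that \CG\ has expected regret $\widetilde O(T^{2/3})$ for $T\ge dK$. Theorems~\ref{thm:lb} and~\ref{thm:ub} below contain both statements. Their separate results on best-arm identification are not our subject.

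\section{Regret minimization}\label{sec:regret}

We prove the lower bound, describe the two algorithms, and then analyze them together.

\subsection{Worst-case lower bound}

\begin{theorem}\label{thm:lb}
Let $K\ge3$, $d\ge2$ and $T\ge27$. For every algorithm there is a model, with independent Gaussian losses of variance one, in which
\[
\E R\ge\frac{1}{27}\,T^{2/3}.
\]
\end{theorem}

\begin{proof}
Let $\epsilon=T^{-1/3}\le1/3$, and take the means in Table~\ref{tab} with $\theta\in\{0,\epsilon\}$. Any further arms are copies of arm~2, and any further coordinates have mean zero for all arms. Subscripts indicate the value of $\theta$. Let $M=T-N_3$ count the pulls outside arm~3.

Putting weight $\theta$ on arm~2 and $1-\theta$ on arm~3 gives relative loss $(1-\theta)/3$ in both coordinates. Hence $v_\theta\le(1-\theta)/3$. We bound $\max(G\bN)$ from below by the average of the first two coordinates when $\theta=0$, and by the second coordinate when $\theta=\epsilon$:
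\begin{equation}\label{eq:two}
R_0\ge\frac M2+\frac{T-M}3-\frac T3=\frac M6,
\qquad
R_\epsilon\ge\frac{T-M}3-\frac{(1-\epsilon)T}3=\frac{\epsilon T-M}3.
\end{equation}
Let $n=2\epsilon T/3$ and $F=\{M\le n\}$. By \eqref{eq:two}, $R_0\ge\epsilon T/9$ outside $F$, and $R_\epsilon\ge\epsilon T/9$ on $F$. As the regret is nonnegative,
\begin{equation}\label{eq:sum}
\E_0R_0+\E_\epsilon R_\epsilon\ge\frac{\epsilon T}9\bigl(1-\Pb_0(F)+\Pb_\epsilon(F)\bigr).
\end{equation}

Let $m=\lfloor n\rfloor$. To decide whether $F$ occurs, run the algorithm until it finishes or requests an $(m+1)$-th pull outside arm~3. This uses at most $m$ observations of arm~1. Their first coordinates form a vector $X\sim\mathcal N(\theta\mathbf 1,I_m)$. All other randomness used is independent of $X$, and its law does not depend on $\theta$. Integrating it out gives $\Pb_\theta(F)=\E_\theta f(X)$, with the same function $f:\R^m\to[0,1]$ in both models.

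The difference $\E_0f(X)-\E_\epsilon f(X)$ is largest when $f$ is the indicator of the set where the first density exceeds the second. This set is $\{x:\sum_jx_j<m\epsilon/2\}$. So, with $Z$ a standard Gaussian,
\[
\Pb_0(F)-\Pb_\epsilon(F)\le\Pb\Bigl(|Z|<\frac{\epsilon\sqrt m}2\Bigr)
\le\frac{\epsilon\sqrt n}{\sqrt{2\pi}}=\frac1{\sqrt{3\pi}}<\frac13.
\]
By \eqref{eq:sum}, one of the two expected regrets is at least $\epsilon T/27=T^{2/3}/27$.
\end{proof}

\subsection{Two matching algorithms}

Both algorithms begin with $N\ge1$ pulls of every arm. If $KN\ge T$, they stop at the horizon. Otherwise $S=T-KN$ rounds remain, which we number $t=1,\dots,S$. Let $\hat G_t$ be defined like $G$, from the empirical means available before round $t$.

\paragraph{Explore-then-commit (\ETC).}
Compute a minimizer $\hat\omega$ of $\max(\hat G_1\omega)$ over $\Sigma_K$, which is a linear program. Then pull each arm $k$ in turn $\lceil S\hat\omega_k\rceil$ times, stopping at the horizon. This is a variant of the algorithm \CP\ of \citet[Appendix~B]{shang}, without its enumeration of sets of $d$ arms.

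\paragraph{The game algorithm (\CG) of \citet{shang}.}
Let $c_{t,k}$ count the pulls of arm $k$ in rounds $1,\dots,t-1$. In round $t$, the algorithm does the following.
\begin{enumerate}
\item It receives a weight $\omega_t\in\Sigma_K$ from an online learner.
\item It pulls an arm with the smallest surplus $D_{t,k}=c_{t,k}-\sum_{s=1}^{t-1}\omega_{s,k}$.
\item It chooses $x_t\in\Sigma_d$ to maximize $x^\top B_t\omega_t$, and gives the loss vector $B_t^\top x_t$ to the learner. Here\footnote{The printed pseudo-code resets the pull counter after exploration and uses the same symbol in the confidence width, which would divide by zero. We read the width as using all samples behind the estimate, as in Lemma~5 of that paper.}
\[
(B_t)_{ik}=(\hat G_t)_{ik}-\sqrt{\frac{2\log T}{N+c_{t,k}}}-\sqrt{\frac{2\log T}{N}}.
\]
\end{enumerate}
As in the original theorem, the learner is assumed to have a guarantee like that of \texttt{AdaHedge}. Precisely, whenever the entries of the loss vectors $g_1,\dots,g_S$ lie in an interval of length $b$, which the learner need not know,
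\begin{equation}\label{eq:learner}
\sum_tg_t^\top(\omega_t-\omega)\le br\quad\text{for all }\omega\in\Sigma_K,
\qquad\text{where } r=C\bigl(\sqrt{T\log K}+\log K+1\bigr)
\end{equation}
and $C$ is a constant. \texttt{AdaHedge} satisfies this with $C=2$ \citep[Theorems~6 and~16]{derooij}.

\subsection{Analysis of \ETC\ and \CG}

The first lemma is deterministic.

\begin{lemma}\label{lem:pert}
Let $\omega_1,\dots,\omega_S\in\Sigma_K$, and let $B_1,\dots,B_S$ be matrices within $\eta$ of $G$ in every entry. Suppose that
\begin{itemize}
\item[(i)] after exploration, each arm $k$ is pulled at most $1+\sum_t\omega_{t,k}$ times;
\item[(ii)] $\sum_t\max(B_t\omega_t)\le\sum_t\max(B_t\omega^\star)+\rho$.
\end{itemize}
Then $R\le K(N+1)+2\eta T+\rho$.
\end{lemma}

\begin{proof}
The entries of $G$ lie in $[0,1]$, so (i) gives $\max(G\bN)\le K(N+1)+\sum_t\max(G\omega_t)$. Replacing every $B_t$ by $G$ changes each side of (ii) by at most $\eta S$. Hence the last sum is at most $Sv+2\eta S+\rho$, and $S\le T$.
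\end{proof}

The second lemma is the usual sub-Gaussian maximal inequality \citep[Section~2.5]{blm}.

\begin{lemma}\label{lem:max}
Let $I\subseteq\{N,\dots,T\}$ be nonempty. Let $\Delta_I$ be the largest absolute error of an empirical mean, over all arms, all coordinates and all sample sizes in $I$. Then $\E\Delta_I\le\sigma\sqrt{2\log(2dK|I|)/N}$.
\end{lemma}

\begin{proof}
The variable $\Delta_I$ is the maximum of $2dK|I|$ signed errors, each $(\sigma/\sqrt N)$-sub-Gaussian. So for $\lambda>0$, Jensen's inequality gives $e^{\lambda\E\Delta_I}\le\E e^{\lambda\Delta_I}\le2dK|I|\,e^{\lambda^2\sigma^2/(2N)}$. Take logarithms and optimize $\lambda$.
\end{proof}

If every mean moves by at most $\Delta_I$, then so does every coordinate-wise minimum. Thus $\hat G_t$ is within $2\Delta_I$ of $G$ in every entry whenever its sample sizes lie in $I$.

\begin{theorem}\label{thm:ub}
\leavevmode
\begin{itemize}
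\item[(a)] Let $\Lambda=\sigma^2\log(2dK)$ and $N=\lceil2\Lambda^{1/3}(T/K)^{2/3}\rceil$. For every $T\ge1$ and every model, \ETC\ satisfies
\[
\E R\le6(K\Lambda)^{1/3}T^{2/3}+2K.
\]
\item[(b)] For $T\ge dK$, every $N\ge1$ and every model, \CG\ satisfies
\[
\E R=O\bigl(KN+T\sqrt{\log(T)/N}\bigr),
\]
with a constant depending only on $\sigma$ and $C$. The original tuning $N=\lceil(K^2T^2\log T)^{1/3}\rceil$ therefore gives $\widetilde O(T^{2/3})$.
\end{itemize}
\end{theorem}

\begin{proof}
If $KN\ge T$, then $R\le T\le KN$ and both claims hold. Assume $KN<T$.

(a) Apply Lemma~\ref{lem:pert} with $\omega_t=\hat\omega$, $B_t=\hat G_1$, $\eta=2\Delta_{\{N\}}$ and $\rho=0$. Both conditions hold by the definition of \ETC. By Lemma~\ref{lem:max},
\[
\E R\le K(N+1)+4T\sqrt{2\Lambda/N}\le2K+(2+4)(K\Lambda)^{1/3}T^{2/3}.
\]

(b) Take $\eta=2\Delta_{\{N,\dots,T\}}+2\sqrt{2\log(T)/N}$. Lemma~\ref{lem:max} and $dK\le T$ give $\E\eta=O(\sqrt{\log(T)/N})$.

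Condition (i) is the easy half of the usual tracking argument \citep{gk}. The surpluses sum to zero, so the pulled arm has surplus at most zero. Its surplus grows by at most one, and no other surplus grows. Hence no surplus ever exceeds one.

The losses given to the learner lie in $[-\eta,1+\eta]$. So \eqref{eq:learner} yields condition (ii) with $\rho=(1+2\eta)r$:
\[
\sum_t\max(B_t\omega_t)=\sum_tx_t^\top B_t\omega_t\le\sum_tx_t^\top B_t\omega^\star+\rho\le\sum_t\max(B_t\omega^\star)+\rho.
\]
Lemma~\ref{lem:pert} now gives $\E R\le K(N+1)+r+2(T+r)\E\eta$. Since $K,N\le T$, the quantity $r=O(\sqrt{T\log T})$ is both $O(T)$ and $O(T\sqrt{\log(T)/N})$, and the claim follows.
\end{proof}

\section{Discussion}\label{sec:disc}

Theorems~\ref{thm:lb} and~\ref{thm:ub} recover the regret theorem of \citet{shang}, with a larger constant and one arm fewer in the lower bound. For Gaussian losses of variance one and fixed $K\ge3$, $d\ge2$, they also show that the minimax regret is $\Theta(T^{2/3})$ with no logarithmic factor.

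The appendix shows that the factor $K^{1/3}$ in Theorem~\ref{thm:ub}(a) is necessary. We have not determined whether the factor $(\log(2dK))^{1/3}$ can be reduced.

\appendix
\section{More details on the number of arms}

The two inequalities in \eqref{eq:two} still hold when the perturbed arm is hidden among many. We combine them with the averaging argument of \citet{auer}. This extension uses two standard facts. The first is Pinsker's inequality, $P(F)-Q(F)\le\sqrt{\KL(P,Q)/2}$. The second is that if two models $\nu,\nu'$ differ only in arm $j$, then the divergence between the laws of a run is $\E_\nu[N_j]\,\KL(\nu_j,\nu'_j)$ \citep[Lemma~15.1]{ls}. By conditioning, the run may include the algorithm's random seed.

\begin{theorem}
Let $J=K-2\ge1$, $d\ge2$ and $T\ge27J$. For every algorithm there is a model, with independent Gaussian losses of variance one, in which $\E R\ge J^{1/3}T^{2/3}/36$.
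\end{theorem}

\begin{proof}
Let $\epsilon=(J/T)^{1/3}\le1/3$, $n=2\epsilon T/3$, $M=T-N_K$ and $F=\{M\le n\}$. In model $0$, arms $1,\dots,J$ have mean $(\epsilon,1)$, arm $K-1$ has mean $(1,\epsilon)$, and arm $K$ has mean $(1/3,1/3)$. Further coordinates have mean zero. For $1\le j\le J$, model $j$ is obtained by lowering the mean of arm $j$ to $(0,1)$.

In model $0$, arm $K$ shows that $v\le1/3-\epsilon$. Averaging the first two coordinates gives $R\ge(1/6+\epsilon/2)M\ge M/6$.

In model $j$, arms $j$ and $K$ have relative losses $(0,1-\epsilon)$ and $(1/3,1/3-\epsilon)$. Mixing them with weights $\epsilon$ and $1-\epsilon$ shows that $v\le(1-\epsilon)/3$. The first coordinate then gives $R\ge(\epsilon T-M)/3$. So \eqref{eq:sum} holds for each pair of models $(0,j)$.

Modify the algorithm so that it switches to arm $K$ for good as soon as it requests an $(\lfloor n\rfloor+1)$-th pull elsewhere. The modified run determines whether $F$ occurs, and its pull counts satisfy $\sum_{j\le J}N'_j\le n$. Arm $j$ has divergence $\epsilon^2/2$ between models $0$ and $j$. The two facts above and concavity of the square root give
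\[
\frac1J\sum_{j=1}^J\bigl(\Pb_0(F)-\Pb_j(F)\bigr)
\le\frac1J\sum_{j=1}^J\frac\epsilon2\sqrt{\E_0N'_j}
\le\frac\epsilon2\sqrt{\frac nJ}=\frac1{\sqrt6}<\frac12.
\]
Thus for some $j$ the expected regrets in models $0$ and $j$ sum to at least $\epsilon T/18$. One of them is at least $\epsilon T/36=J^{1/3}T^{2/3}/36$.
\end{proof}

\end{document}
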